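# Pareto Set Identification under Rough Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many noisy evaluations are needed to identify an $\varepsilon$-accurate Pareto set of $m$ objectives drawn from a non-differentiable Matérn prior on $[0,1]^d$. For every smoothness $\nu\in(0,1)$, every dimension and every pointed ordering cone, the optimal sample complexity at polynomially small error probability is shown to be $\varepsilon^{-2-D+o(1)}$. Here $D$ is a scaling exponent of the Pareto set of a fractional Brownian field, and $2+D$ is always smaller than the previously known exponent $2+d/\nu$. For the exponential kernel on an interval, $D$ is expressed through a Dirichlet eigenvalue on the sphere, and the bounds match up to logarithmic factors even at constant error probability. In particular, two independent objectives require $\tilde\Theta(\varepsilon^{-8/3})$ evaluations.

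## 1 Introduction

Suppose that a function $f:\mathcal X\to\mathbb R^m$, with $\mathcal X=[0,1]^d$ and $m\ge2$, can be accessed only through evaluations
$$y_t=f(x_t)+\eta_t,\qquad t=1,2,\dots,$$
where the $\eta_t$ are independent $N(0,\sigma^2I)$ vectors and $\sigma>0$. The coordinates of $f$ are independent centered Gaussian processes (GPs). Their kernel is a unit-variance Matérn kernel with lengthscale $\ell$ and smoothness $\nu\in(0,1)$. The choice $\nu=1/2$ gives the exponential kernel $e^{-|x-y|/\ell}$.

Outcomes are compared through a closed convex cone $\mathcal C\subset\mathbb R^m$ that has non-empty interior and contains no line. Fix a vector $u$ such that the unit ball around $u$ lies in $\mathcal C$, and put
$$\psi(v)=\max\{t:v-tu\in\mathcal C\},\qquad \Delta_f(x)=\max_{y\in\mathcal X}\psi\big(f(y)-f(x)\big).$$
The usual Pareto order has $\mathcal C=\mathbb R_+^m$, $u=(1,\dots,1)$ and $\psi(v)=\min_iv_i$. The gap $\Delta_f(x)$ is then the largest amount by which all objectives can be improved at once.

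A set $\hat P\subset\mathcal X$ is **$\varepsilon$-accurate** for $f$ if

1. $\Delta_f(x)\le\varepsilon$ for every $x\in\hat P$, and
2. for every $y\in\mathcal X$ there is an $x\in\hat P$ with $\psi(f(x)-f(y))\ge-\varepsilon$.

An algorithm chooses its queries adaptively, stops after $\tau$ of them and returns a finite set $\hat P$. The **sample complexity** $n^*(\varepsilon,\delta)$ is the infimum of $\mathbb E\tau$ over algorithms whose output is $\varepsilon$-accurate with probability at least $1-\delta$. Probabilities and expectations include the draw of $f$. We ask how $n^*$ grows as $\varepsilon\to0$.

### 1.1 Prior work

For finitely many unrelated designs, Pareto set identification was studied by Auer et al. (2016) and Crépon et al. (2024), and for general ordering cones by Ararat and Tekin (2023). Zuluaga et al. (2016) introduced the $\varepsilon$-PAL algorithm for GP models, with essentially the accuracy requirement above. Korkmaz et al. (2024) treated GP models with ordering cones. Both works bound the sample complexity on finite design sets through the information gain.

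Continuous domains can be handled by refining a tree of cells. Shekhar and Javidi (2018) did this for one objective. They bounded the variation of a GP in each cell by chaining, and split a cell once the statistical error falls below that bound. Nika et al. (2020), the work closest to ours, combined this rule with $\varepsilon$-PAL. For the priors considered here, their metric dimension bound is of order $\varepsilon^{-2-d/\nu+o(1)}$, which is also the cost of estimating $f$ everywhere. We know of no published result that determines whether adaptivity improves this exponent for rough priors, or what the optimal exponent is.

More is known for a single Brownian objective. Grill et al. (2018) proved that it has few near-optimal grid points, and Wang et al. (2022) obtained the rate $\varepsilon^{-2}$ under noise, up to logarithms.

Our analysis also draws on probability theory. Molchan (1999) found the probability that a scalar fractional Brownian field stays below a level. Exit times of Brownian motion from cones were analyzed by Spitzer (1958), DeBlassie (1987), and Bañuelos and Smits (1997). Evans (1985) computed the dimension of the cone points of planar Brownian motion, and the value $2/3$ that appears below is an instance of his formula.

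### 1.2 Our contributions

- We define a *Pareto dimension* $D$ and prove that it exists. We then show that $2+D$ is the optimal exponent for all $\nu\in(0,1)$, $d$, $m$ and $\mathcal C$, when $\delta$ is any positive power of $\varepsilon$ (Theorem 1).
- We prove that $D<d/\nu$ and $D\le m-1$. The earlier exponent is therefore never optimal for these priors.
- For the exponential kernel on an interval we compute $D$, and we give bounds that match up to logarithms at constant $\delta$ (Theorem 2).

The algorithm is a simple variant of existing tree methods. The new parts are the count of the cells that it keeps and the matching lower bounds.

### 1.3 A toy example

An informal calculation explains the exponent $8/3$. Let $f$ be a planar Brownian motion on $[0,1]$, with the usual order. Cut $[0,1]$ into $\varepsilon^{-2}$ intervals, on each of which $f$ moves by about $\varepsilon$.

An interval is nearly Pareto optimal when the paths leaving it to the left and to the right both avoid a quadrant at distance about $\varepsilon$. Each path must stay in a wedge of angle $3\pi/2$, which has probability about $\varepsilon^{2/3}$. So about $\varepsilon^{-2}\varepsilon^{4/3}=\varepsilon^{-2/3}$ intervals matter, and each needs about $\varepsilon^{-2}$ evaluations.

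Section 2 collects definitions and standard facts. Section 3 gives the algorithm and the main theorems, and Section 4 discusses them. Section 5 states the technical results, and the appendices contain the deferred proofs.

## 2 Preliminaries

Constants $c,C>0$ may depend on $\nu,d,m,\ell,\sigma,\mathcal C,u$ and may change from line to line. The function $\psi$ is positively homogeneous and satisfies
$$\psi(v+v')\ge\psi(v)+\psi(v'),\qquad\psi(v+tu)=\psi(v)+t,\qquad|\psi(v)-\psi(v')|\le|v-v'|.$$

**Remark 1.** Fix $y$ and let $x$ maximize $\psi(f(x)-f(y))$. Superadditivity gives $\Delta_f(x)=0$. Thus the maximum defining $\Delta_f(y)\ge0$ is attained at a point of gap zero.

A **cell of level $h$** is a closed dyadic subcube $Q\subset\mathcal X$ of side $2^{-h}$, and $c_Q$ is its center. We write
$$e_h=2^{-h\nu},\qquad \operatorname{osc}_QF=\max_{x,y\in Q}|F(x)-F(y)|.$$

**Definition 1.** Let $F:\mathcal X\to\mathbb R^m$ be continuous and $L\ge1$. A cell $Q$ of level $h$ is an **$L$-candidate** for $F$ if some $x\in Q$ satisfies
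$$\psi(F(y)-F(x))\le L\,(e_h+|y-x|)\quad\text{for all }y\in\mathcal X.$$
The number of such cells is $N_h(F,L)$.

By Remark 1, $N_h\ge1$. The term $|y-x|$ allows a Lipschitz perturbation of $F$ to be absorbed into $L$.

The Matérn spectral density is $c_K(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$. Let $B$ have $m$ independent coordinates, each with stationary increments and spectral density $c_K|\omega|^{-2\nu-d}$. This is a fractional Brownian field, and $\mathbb E|B(x)-B(y)|^2$ is proportional to $|x-y|^{2\nu}$.

**Definition 2.** The **Pareto dimension** is
$$D=\lim_{h\to\infty}\frac{\log\mathbb EN_h(B,1)}{\log(1/e_h)}.$$

Proposition 1 shows that this limit exists. We use four standard facts.

**F1 (chaining and concentration; Adler and Taylor, 2007).** The maximum norm of a continuous centered Gaussian field on $\mathcal X$ has a Gaussian tail. If such a field has $\mathbb E|F(x)-F(y)|^2\le C|x-y|^{2\nu}$, then $\mathbb P(\operatorname{osc}_QF>te_h)\le Ce^{-ct^2}$ for every cell $Q$ of level $h$. This applies to $f$ and $B$.

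**F2 (Cameron–Martin; Bogachev, 1998).** Let $\phi$ have norm $\|\phi\|$ in the Cameron–Martin space of a centered Gaussian field $f$. There is a linear functional $I_\phi(f)\sim N(0,\|\phi\|^2)$ such that, for all measurable $\Phi\ge0$,
$$\mathbb E\,\Phi(f)=\mathbb E\big[\Phi(f+\phi)\,e^{-I_\phi(f)-\|\phi\|^2/2}\big].$$
For the Matérn prior, $\|\phi\|\le C\|\phi\|_{H^{\nu+d/2}(\mathbb R^d)}$.

**F3 (Hammersley, 1962).** If $0\le z_{k+j}\le z_k+z_j+C\log(k+j)$ for all $k,j\ge1$, then $z_n/n$ converges.

**F4 (Bañuelos and Smits, 1997).** Let $\Theta$ be a proper connected open subset of the sphere $S^{m-1}$ that is regular for the Dirichlet problem. Let $\lambda_1$ be the first Dirichlet eigenvalue of the spherical Laplacian on $\Theta$, and define $p>0$ by
$$p\,(p+m-2)=\lambda_1.\tag{1}$$
Brownian motion started at a fixed point of the open cone generated by $\Theta$ stays in that cone until time $t$ with probability $\asymp(1+t)^{-p/2}$.

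## 3 Algorithm for Pareto set identification

### 3.1 Tree based algorithm

Let $\varepsilon,\delta\in(0,1/2]$. For a large constant $C_0$, set
$$\beta=C_0\sqrt{\log(1/(\varepsilon\delta))},\qquad V_h=\beta e_h,\qquad H=\min\{h:4V_h\le\varepsilon\}.$$
We use the refinement rule of Shekhar and Javidi (2018), and we discard dominated cells as in Nika et al. (2020).

> **Algorithm 1.** Initially the only active cell is $\mathcal X$. For $h=0,\dots,H$:
>
> 1. *Evaluate.* Query the center of each active cell $Q$ exactly $\lceil\sigma^2/e_h^2\rceil$ times. Let $\hat y_Q$ be the average observation.
> 2. *Discard.* A cell $Q$ survives if $\psi(\hat y_{Q'}-\hat y_Q)\le2V_h$ for all active $Q'$.
> 3. *Refine.* If $h<H$, the children of the survivors become the active cells.
>
> Return the centers of the survivors at level $H$.

### 3.2 Analysis of Algorithm 1

**Lemma 1.** Let $S_h$ be the number of level-$h$ cells contained in $\{\Delta_f\le4V_h\}$. The output of Algorithm 1 is $\varepsilon$-accurate with probability at least $1-\delta$, and
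$$\mathbb E\tau\le C\sum_{h=0}^He_h^{-2}(1+\mathbb ES_h).$$

*Proof.* Draw the noise for every cell in advance. Let $\Omega$ be the event that, in every cell of every level $h\le H$, the oscillation of $f$ and the norm of the average noise are both at most $V_h/2$. By F1 and the bound $2^H\le C(\beta/\varepsilon)^{1/\nu}$,
$$\mathbb P(\Omega^c)\le C2^{dH}e^{-c\beta^2}\le\delta2^{-dH}$$
when $C_0$ is large. On $\Omega$ we have $|f(x)-\hat y_Q|\le V_h$ for all $x\in Q$. This has three consequences.

- If an active cell $Q$ contains a point $x$ of gap zero, then $\psi(\hat y_{Q'}-\hat y_Q)\le\psi(f(c_{Q'})-f(x))+2V_h\le2V_h$. By induction, every cell containing such a point is active and survives.
- Let $x$ lie in a survivor $Q$. By Remark 1, $\Delta_f(x)$ is attained at a point of some active cell $Q'$. Hence $\Delta_f(x)\le\psi(\hat y_{Q'}-\hat y_Q)+2V_h\le4V_h$. So there are at most $S_h$ survivors, and the first accuracy condition holds.
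- Every $y$ satisfies $\psi(f(x)-f(y))\ge0$ for some $x$ of gap zero. A level-$H$ cell $Q$ containing $x$ survives, and $\psi(f(c_Q)-f(y))\ge-V_H$. This gives the second accuracy condition.

On $\Omega$, level $h+1$ therefore costs at most $Ce_h^{-2}S_h$ queries. Off $\Omega$, the whole run costs at most $C2^{dH}e_H^{-2}$. ∎

### 3.3 Sample complexity bounds

**Theorem 1.** Let $\nu\in(0,1)$, $d\ge1$ and $m\ge2$. Suppose that $\delta=\delta(\varepsilon)$ satisfies $\log(1/\delta)=\varepsilon^{-o(1)}$ as $\varepsilon\to0$.

- Algorithm 1 has $\mathbb E\tau\le\varepsilon^{-2-D+o(1)}$.
- If also $\delta\le\varepsilon^\theta$ for some fixed $\theta>0$, then
$$n^*(\varepsilon,\delta)=\varepsilon^{-2-D+o(1)}.$$
- The Pareto dimension satisfies $D<d/\nu$ and $D\le m-1$.

**Theorem 2.** Let $d=1$ and $\nu=1/2$, and define $p$ by (1) for $\Theta=S^{m-1}\setminus\mathcal C$. Then $0<p<1$ and $D=2-2p$. There is a $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all small $\varepsilon$,
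$$c\,\varepsilon^{-(4-2p)}\le n^*(\varepsilon,\delta)\le C\,\varepsilon^{-(4-2p)}\log^2\frac1{\varepsilon\delta}.$$

The proofs are in Appendices B and C.

## 4 Discussion

### 4.1 Explicit exponents for the exponential kernel

For $m=2$, the set $\Theta$ is an arc and $p=\pi/|\Theta|$. The usual order has $|\Theta|=3\pi/2$, so the optimal exponent is $8/3$. The earlier upper bound had exponent $4$.

Theorem 2 also covers correlated objectives $f=\Sigma^{1/2}\tilde f$, where $\Sigma$ is positive definite and $\tilde f$ has independent coordinates. Multiplying the observations by $\Sigma^{-1/2}$ replaces the cone by $\Sigma^{-1/2}\mathcal C$. The new noise covariance lies between two multiples of the identity. This affects only constants, since an algorithm can always add noise.

For two objectives with correlation $\rho\in(-1,1)$, the new cone has angle $\pi-\arccos\rho$. The optimal exponent is therefore
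$$4-\frac{2\pi}{\pi+\arccos\rho}.$$
It takes every value in $(2,3)$, and it increases as the objectives move from agreement to conflict.

### 4.2 Comparison with earlier bounds

A bound that depends only on the dimension of the domain and the regularity of the kernel cannot be tight here, because neither changes with $\rho$. The difficulty depends on how often a rough path avoids the ordering cone.

In higher dimensions the improvement can be large. With the exponential kernel and two objectives, Theorem 1 gives an exponent of at most $3$ for every $d$, compared with the earlier $2+2d$.

## 5 Technical results

The independence of the left and right paths used in Section 1.3 is not available for general $\nu$ and $d$. Our first result uses independence between scales instead. Put $a_h=\mathbb EN_h(B,1)$ and $b=d/(\nu(1-\nu))$, and define
$$U_h=\max_{j\le h}a_j,\qquad W_h=\max_{j\le h}\|N_j(B,1)\|_2,$$
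where $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

**Proposition 1.** The limit $D$ exists, and each of $a_h$, $U_h$ and $W_h$ equals $e_h^{-D+o(1)}$. Moreover, for $F\in\{B,f\}$ and $L\ge1$,
$$\mathbb EN_h(F,L)\le CL^bU_h,\qquad\|N_h(F,L)\|_2\le CL^bW_h.\tag{2}$$

Call a cell $Q$ of level $h$ **$\lambda$-tame** if it is a $\lambda$-candidate for $f$ and $\operatorname{osc}_Qf\le\lambda e_h$. A union bound controls oscillations only when $\lambda$ is a large multiple of $\sqrt h$, and using such a $\lambda$ would cost a power of $\varepsilon$ in the lower bound. The next result permits an arbitrarily small multiple.

**Proposition 2.** For every $\gamma>0$ and all large $h$, the expected number of $\gamma\sqrt h$-tame cells of level $h$ is at least $a_h/2$.

A nearly optimal cell of small oscillation yields two functions that require different answers.

**Proposition 3.** Let $s\ge\varepsilon$. Suppose that $\operatorname{osc}_QF\le s$ and that $\Delta_F(x_0)\le s$ for some $x_0\in Q$. Let $g^\pm:\mathcal X\to[0,1]$ be continuous functions that are positive only on disjoint subsets of the interior of $Q$, with $g^\pm(x^\pm)=1$ at some points $x^\pm$. Put $F^\pm=F+4s\,g^\pm u$. Then
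$$\psi(F^+(y)-F^+(x^+))\le-2s\quad\text{whenever }g^+(y)=0,\tag{3}$$
and no set is $\varepsilon$-accurate for both $F^+$ and $F^-$.

The last result is a variant of Assouad's method (see Tsybakov, 2009) in which each cell is relevant only on a rare event.

**Proposition 4.** Let $\Pi$ be a prior. For each cell $Q$ in a collection of cells of one level, let $\Gamma_Q$ be an event and $\mu_Q$ a finite measure on pairs $(f^+,f^-)$. Assume that:

1. in almost every pair, $f^+=f^-$ outside the interior of $Q$ and $|f^+-f^-|\le\varsigma$ everywhere;
2. in almost every pair, no set is $\varepsilon$-accurate for both functions;
3. both marginals of $\mu_Q$ are at most the restriction of $\Pi$ to $\Gamma_Q$.

Let $M>0$ be the sum of the masses of the $\mu_Q$, and let $Z=\sum_Q\mathbf 1_{\Gamma_Q}$. Put
$$n_1=\frac{\sigma^2M}{\varsigma^2},\qquad\delta_1=\frac{M^2}{16\,\mathbb E_\Pi Z^2}.$$
Then every algorithm that makes at most $n_1$ queries fails with probability at least $\delta_1$ under $\Pi$.

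**Remark 2.** Cutting an algorithm off after $\lfloor n_1\rfloor$ queries raises its error probability by at most $\mathbb E\tau/n_1$. The conclusion of Proposition 4 therefore implies $n^*(\varepsilon,\delta)\ge n_1(\delta_1-\delta)$.

## 6 Conclusion

For rough Matérn priors, the cost of Pareto set identification is $\varepsilon^{-2}$ per nearly optimal cell, and the number of such cells is governed by a scaling exponent of fractional Brownian fields. Two refinements remain open. We have a formula for $D$ only for the exponential kernel on an interval. Outside that case, our lower bound assumes polynomially small $\delta$, and extending it to constant $\delta$ would require sharper concentration of the number of nearly optimal cells.

## Appendix A. Deferred proofs from Section 5

Candidate counts and oscillations depend only on increments, so identities between fields are understood up to an additive constant.

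### A.1 Proof of Proposition 1

**Step 1: dependence on $L$.** For a cell $R$ of level $k$ with lowest corner $o_R$, define
$$F^R(x)=2^{k\nu}F(o_R+2^{-k}x),\qquad x\in\mathcal X.$$
The increments of $B^R$ have the same law as those of $B$.

Let $k_1=\lceil\log_2L/(1-\nu)\rceil$ and $k_2=\lceil\log_2L/\nu\rceil$, and suppose first that $h\ge k_1+k_2$. Take an $L$-candidate $Q$ of level $h$, and let $R$ be its ancestor of level $k_1$. In the rescaled coordinates of $R$, the defining inequality gives
$$\psi(B^R(y)-B^R(x))\le Le_{h-k_1}+L2^{-k_1(1-\nu)}|y-x|\le e_{h-k_1-k_2}+|y-x|.$$
So the ancestor of $Q$ at level $h-k_2$ corresponds to a $1$-candidate for $B^R$. It follows that
$$N_h(B,L)\le2^{dk_2}\sum_{R\text{ of level }k_1}N_{h-k_1-k_2}(B^R,1).$$
If $h<k_1+k_2$, then trivially $N_h\le2^{d(k_1+k_2)}$. Since $2^{d(k_1+k_2)}\le4^dL^b$, we obtain (2) for $B$.

**Step 2: passing to $f$.** The spectral density of $B$ minus that of $f$ is non-negative and at most $C\min(|\omega|^{-2\nu-d},|\omega|^{-2\nu-d-2})$. We may therefore write
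$$B=f+r,\tag{4}$$
where $r$ is independent of $f$ and has this difference as its spectral density.

Each partial derivative of $r$ has spectral density at most $C\min(|\omega|^{2-2\nu-d},|\omega|^{-2\nu-d})$. This is integrable because $0<\nu<1$, and it gives increments of variance at most $C|x-y|^{2\nu}$. Hence $r$ is continuously differentiable, and its Lipschitz constant $\Lambda$ on $\mathcal X$ has a Gaussian tail.

Let $\Lambda_0$ be a median of $\Lambda$. The event $\{\Lambda\le\Lambda_0\}$ is independent of $f$, and on it $N_h(f,L)\le N_h(B,L+\Lambda_0)$. This proves (2) for $f$.

**Step 3: separating scales.** We use a standard finite-range decomposition. Let $\varrho$ be a smooth radial positive definite function supported in the unit ball, with $\varrho(0)=1$. The normalized self-convolution of a small radial bump is an example. By scaling,
$$\int_0^\infty t^{2\nu-1}\big(1-\varrho(x/t)\big)\,dt$$
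is a finite positive multiple of $|x|^{2\nu}$. Splitting the integral at $t=2^{-k}$ gives $B=G_k+J_k$ with independent summands:

- the coarse field $G_k$ has stationary increments and smooth paths;
- the fine field $J_k$ is stationary, with covariance proportional to $\int_0^{2^{-k}}t^{2\nu-1}\varrho(x/t)\,dt$, which vanishes for $|x|\ge2^{-k}$.

The pair $(G_k,J_k)$ has the law of $(e_kG_0(2^k\cdot),e_kJ_0(2^k\cdot))$. For $n\ge\max(k,1)$, define
$$\Omega_{k,n}=\Big\{\max_{\mathcal X}|J_k|\le ne_k,\quad\operatorname{Lip}_{\mathcal X}(G_k)\le ne_k2^k\Big\}.$$
By F1 and a union bound over level-$k$ cells, this event fails with probability at most $C2^{dk}e^{-cn^2}$. All counts in this step are at most $2^{dn}$, so its failure contributes $O(1)$ to their first two moments.

Write $n=k+j$. For each cell $R$ of level $k$, let $A_R$ be the indicator that $R$ is a $3n$-candidate for $G_k$, and let $Y_R=N_j(J_k^R,2n)$.

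On $\Omega_{k,n}$, the increments of $B$ and $G_k$ differ by at most $2ne_k$, and $B^R-J_k^R$ is $n$-Lipschitz. Hence a $1$-candidate for $B$ at level $n$ has an ancestor $R$ with $A_R=1$ and is counted by $Y_R$. The same two comparisons can be applied in reverse. Together they give, on $\Omega_{k,n}$,
$$N_n(B,1)\le\sum_RA_RY_R,\qquad\sum_RA_R\le N_k(B,5n),\qquad Y_R\le N_j(B^R,3n).\tag{5}$$

The family $(A_R)$ is independent of the family $(Y_R)$. Also, $Y_R$ and $Y_{R'}$ are independent unless $R$ and $R'$ intersect, and each $R$ intersects at most $3^d$ cells of its level. Thus (2) and (5) give
$$a_n\le Cn^{2b}U_kU_j,\qquad\mathbb EN_n(B,1)^2\le Cn^{4b}\big(W_k^2U_j^2+U_kW_j^2\big).$$
Every $n'\le n$ is a sum $k'+j'$ with $k'\le k$ and $j'\le j$. Therefore
$$U_n\le Cn^{2b}U_kU_j,\qquad W_n^2\le Cn^{4b}\big(W_k^2U_j^2+U_kW_j^2\big).\tag{6}$$

**Step 4: the exponents.** By F3 and (6), $h^{-1}\log_2U_h$ converges to some $\alpha\in[0,d]$.

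Let $w=\limsup h^{-1}\log_2W_h$, which is at most $d$. Taking $k=\lceil n/2\rceil$ in (6) gives $2w\le w+\alpha$. Since $W_h\ge U_h$, we conclude that $W_h=2^{\alpha h+o(h)}$.

It remains to bound $a_h$ from below. If $\alpha=0$, the bound $a_h\ge1$ suffices. Otherwise fix $\gamma>0$. For large $h$, some $j\in(h,(1+\gamma)h]$ has $a_j>U_h$. Ancestors of $1$-candidates are $1$-candidates, so
$$a_h\ge2^{-d(j-h)}a_j\ge2^{-d\gamma h}U_h.$$
As $\gamma$ is arbitrary, $a_h=2^{\alpha h+o(h)}$ and $D=\alpha/\nu$. ∎

### A.2 Proof of Proposition 2

Put $\lambda=\gamma\sqrt h$ and use the coupling (4). For large $h$, a $1$-candidate $Q$ for $B$ is $\lambda$-tame provided that
$$\Lambda\le\lambda/2\qquad\text{and}\qquad\operatorname{osc}_QB\le\lambda e_h/2.$$
We show that the expected number of $1$-candidates violating either condition is $o(a_h)$.

For the first condition, note that $N_h(B,1)\le N_h(f,1+\Lambda)$. Since $\Lambda$ is independent of $f$, (2) gives
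$$\mathbb E[N_h(B,1);\Lambda>\lambda/2]\le CU_h\,\mathbb E[(1+\Lambda)^b;\Lambda>\lambda/2]\le CU_he^{-c\gamma^2h}.$$

The second count depends only on the law of $B$. Apply Step 3 with $n=h$ and
$$k=h-\big\lceil\log_2(h\sqrt d)/(1-\nu)\big\rceil.$$
On $\Omega_{k,h}$, every level-$h$ cell has $\operatorname{osc}_QG_k\le e_h$. A $1$-candidate that violates the second condition therefore has $\operatorname{osc}_QJ_k>(\lambda/2-1)e_h$, and its level-$k$ ancestor $R$ has $A_R=1$.

These two events are independent. The increments of $J_k$ have smaller variance than those of $B$, so F1 bounds the probability of the first by $Ce^{-c\gamma^2h}$. By (2) and (5), the expected count is at most
$$C\,2^{d(h-k)}h^bU_he^{-c\gamma^2h}+o(1).$$
Here $2^{d(h-k)}$ is polynomial in $h$. Since $U_h\le2^{o(h)}a_h$ and $a_h\ge1$, both counts are $o(a_h)$. ∎

### A.3 Proof of Proposition 3

If $g^+(y)=0$, then
$$\psi(F^+(y)-F^+(x^+))\le\psi(F(y)-F(x_0))+s-4s\le-2s.$$
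This is (3). To satisfy the second accuracy condition at $x^+$, an $\varepsilon$-accurate set for $F^+$ must therefore contain a point $y$ with $g^+(y)>0$.

Such a point lies in $Q$ and has $g^-(y)=0$. Hence
$$\Delta_{F^-}(y)\ge\psi(F^-(x^-)-F^-(y))\ge4s-s>\varepsilon,$$
so the set is not $\varepsilon$-accurate for $F^-$. ∎

### A.4 Proof of Proposition 4

For a fixed objective $f$, let $\operatorname{err}(f)$ be the probability of failure, and let $n_Q(f)$ be the expected number of queries in the interior of $Q$.

Take a pair $(f^+,f^-)$ from $\mu_Q$. By the chain rule, the relative entropy between the two laws of the transcript is at most $\varsigma^2n_Q(f^+)/(2\sigma^2)$. Assumption 2, Pinsker's inequality and the bound $\sqrt z\le1/4+z$ give
$$\operatorname{err}(f^+)+\operatorname{err}(f^-)\ge\frac34-\frac{\varsigma^2n_Q(f^+)}{4\sigma^2}.$$
Integrate against $\mu_Q$, sum over $Q$ and use assumption 3. Since $\sum_Qn_Q\le n_1$,
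$$2\,\mathbb E_\Pi[\operatorname{err}\cdot Z]\ge\frac{3M}4-\frac{\varsigma^2n_1}{4\sigma^2}=\frac M2.$$
By Cauchy–Schwarz and $\operatorname{err}^2\le\operatorname{err}$, we get $\mathbb E_\Pi[\operatorname{err}]\;\mathbb E_\Pi Z^2\ge M^2/16$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Upper bound

Every cell counted by $S_h$ is a $4\beta$-candidate for $f$. Lemma 1 and (2) therefore give $\mathbb E\tau\le C\beta^be_H^{-2}U_H$. We have $\beta=\varepsilon^{-o(1)}$ and $e_H\asymp\varepsilon/\beta$, so Proposition 1 completes the bound.

### B.2 Lower bound

Let $h$ be the largest integer with $e_h\ge\varepsilon$. Fix $\gamma\in(0,1]$, and put $\lambda=\gamma\sqrt h$ and $s=3\lambda e_h$. Throughout, $h$ is large. In particular, $s\ge\varepsilon$.

**The perturbations.** Fix a smooth compactly supported function $\chi$ that equals one on the ball of radius $\sqrt d$ around the origin. Fix also two smooth $[0,1]$-valued bumps of height one, with disjoint supports in $(0,1)^d$. For a level-$h$ cell $Q$, let $g_Q^\pm$ be their copies rescaled to $Q$, still of height one. Define
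$$\phi_Q^0(y)=-\lambda\,\chi(y-c_Q)\,|y-c_Q|\,u,\qquad\phi_Q^\pm=\phi_Q^0+4s\,g_Q^\pm u.$$

The Fourier transform of $\chi(y)|y|$ is $O((1+|\omega|)^{-d-1})$, so this function lies in $H^{\nu+d/2}$ because $\nu<1$. By scaling, $\|e_hg_Q^\pm\|_{H^{\nu+d/2}}\le C$. Hence $\|\phi_Q^\pm\|\le C\lambda$.

Suppose that $Q$ is $\lambda$-tame. Then
$$\psi(f(y)-f(c_Q))\le\lambda(3e_h+|y-c_Q|)\quad\text{for all }y\in\mathcal X.$$
So $F=f+\phi_Q^0$ has $\Delta_F(c_Q)\le s$. It also has $\operatorname{osc}_QF\le\lambda e_h+\lambda|u|\sqrt d\,2^{-h}\le s$. By Proposition 3, no set is $\varepsilon$-accurate for both functions $f^\pm=f+\phi_Q^\pm$.

Furthermore, $\Delta_{f^\pm}(c_Q)\le5s$. Both functions therefore belong to the event $\Gamma_Q$ that $Q$ is a $15\lambda$-candidate.

**The measures.** Let $E_Q$ be the event that $Q$ is $\lambda$-tame and that, for both signs,
$$I_{\phi_Q^\pm}(f)\le\sqrt{2(d+1)h}\,\|\phi_Q^\pm\|.$$
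Each of these inequalities fails with probability at most $e^{-(d+1)h}$. Proposition 2 thus gives $\sum_Q\mathbb P(E_Q)\ge a_h/4$.

On $E_Q$, the exponential factor in F2 is at least $\kappa=e^{-C_1\gamma h}$, where $C_1$ does not depend on $\gamma$. Define
$$\mu_Q(\cdot)=\kappa\,\mathbb P\big(E_Q\cap\{(f+\phi_Q^+,f+\phi_Q^-)\in\cdot\}\big).$$
Applying F2 to functions supported on $\Gamma_Q$ verifies assumption 3 of Proposition 4. Assumption 1 holds with $\varsigma=4s|u|$, and assumption 2 was checked above.

**The bound.** By Proposition 1,
$$M\ge\kappa\,e_h^{-D+o(1)},\qquad\mathbb EZ^2=\mathbb EN_h(f,15\lambda)^2\le e_h^{-2D+o(1)}.\tag{7}$$
Hence $n_1\ge\kappa\,\varepsilon^{-2-D+o(1)}$ and $\delta_1\ge\kappa^2\varepsilon^{o(1)}$.

We have $\kappa\ge\varepsilon^{C\gamma}$. If $\gamma$ is small compared with $\theta$, then $\delta\le\delta_1/2$ for small $\varepsilon$, and Remark 2 gives
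$$n^*(\varepsilon,\delta)\ge\varepsilon^{-2-D+3C\gamma+o(1)}.$$
Letting $\gamma\to0$ proves the lower bound.

### B.3 Bounds on the Pareto dimension

**Proof that $D\le m-1$.** Keep the construction of B.2. Let $\mathcal Z$ be an $(s/2)$-net of the ball of radius $h$ in $u^\perp$, with $|\mathcal Z|\le C(h/s)^{m-1}$.

Take a pair from $\mu_Q$ with $\max|f^+|\le h$. There are $z\in\mathcal Z$ and $t\in\mathbb R$ with $|f^+(x^+)-z-tu|\le s/2$. The function $\psi(f^+(\cdot)-z)$ is at least $t-s/2$ at $x^+$. By (3), it is at most $t-3s/2$ outside the interior of $Q$. So all its maximizers lie in the interior of $Q$.

For a given function and a given $z$, at most one level-$h$ cell has this property. The marginals of the $\mu_Q$ are dominated by the prior, so
$$M\le|\mathcal Z|+2^{dh}\,\mathbb P(\max|f|>h)\le e_h^{-(m-1)+o(1)}.$$
Compare this with (7) and let $\gamma\to0$.

**Proof that $D<d/\nu$.** Fix a level-$h$ cell $Q$. Choose a signed coordinate vector $v$ with $c_Q+v/2\in\mathcal X$, and set
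$$X_j=2^{j\nu}\big(B(c_Q+2^{-j}v)-B(c_Q)\big),\qquad1\le j\le h/2.$$
If $Q$ is a $1$-candidate and $\operatorname{osc}_QB\le he_h$, then for large $h$ we have $\psi(X_j)\le2$ for all these $j$.

The $X_j$ share a non-degenerate Gaussian law, so $T=\sum_j(\psi(X_j)-2)_+$ has mean at least $ch$. With $t=2^{-|i-j|}$, corresponding coordinates of $X_i$ and $X_j$ have correlation
$$0\le\frac{1+t^{2\nu}-(1-t)^{2\nu}}{2t^\nu}\le t^\nu+t^{1-\nu}.$$
Their joint covariance therefore has bounded operator norm, and $T$ is a $C\sqrt h$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbb P(T=0)\le e^{-ch}$.

Together with F1, this yields $a_h\le C2^{dh}e^{-ch}$. Hence $\nu D<d$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Reduction to Brownian motion

Let $\Pi_0$ be the law of an $m$-dimensional Brownian motion on $[0,1]$ with variance $2/\ell$ per unit time and $f(0)\sim N(0,I)$. The prior $\Pi$ is a stationary Ornstein–Uhlenbeck process. By Girsanov's theorem and Itô's formula,
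$$\frac{d\Pi}{d\Pi_0}=\exp\Big(\frac{|f(0)|^2-|f(1)|^2}4+\frac m{2\ell}-\frac1{4\ell}\int_0^1|f|^2\Big).$$
We use two consequences.

**(i)** The density is at most $Ce^{|f(0)|^2/4}$. Under $\Pi_0$, this bound is integrable and independent of the increments. So $\mathbb E_\Pi\Phi\le C\,\mathbb E_{\Pi_0}\Phi$ for every non-negative functional $\Phi$ of the increments.

**(ii)** The density is positive. Given $\delta_1>0$, choose $t>0$ with $\Pi_0(d\Pi/d\Pi_0<t)\le\delta_1/2$. Any $[0,1]$-valued functional with mean at least $\delta_1$ under $\Pi_0$ has mean at least $t\delta_1/2$ under $\Pi$.

Let $X$ be a Brownian motion from the origin with variance $2/\ell$ per unit time. Define
$$q(t)=\mathbb P\big(\psi(X_{t'})\le1\text{ for all }t'\le t\big).$$
This is the probability that $X-u$ avoids the interior of $\mathcal C$ until time $t$. For $v\in\mathcal C$ we have $v+\operatorname{int}\mathcal C\subset\operatorname{int}\mathcal C$, so Brownian motion enters the interior immediately after hitting $\mathcal C$.

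The set $\Theta=S^{m-1}\setminus\mathcal C$ is connected and satisfies the exterior cone condition. Hence F4 gives
$$q(t)\asymp(1+t)^{-p/2}.\tag{8}$$
Since $\mathcal C$ contains no line, $\Theta$ contains a spherical cap strictly larger than a hemisphere. A hemisphere has first eigenvalue $m-1$, so $\lambda_1<m-1$ and $p<1$.

### C.2 Upper bound

Under $\Pi_0$, the increments to the left and to the right of a point $x$ are independent. By (i), Brownian scaling and (8),
$$\mathbb E\operatorname{vol}\{\Delta_f\le\eta\}\le C\int_0^1q\Big(\frac x{\eta^2}\Big)\,q\Big(\frac{1-x}{\eta^2}\Big)\,dx\le C\eta^{2p}.$$
A level-$h$ cell has length $e_h^2$, so $\mathbb ES_h\le C\beta^{2p}e_h^{2p-2}$. Lemma 1 now gives
$$\mathbb E\tau\le C\beta^{2p}e_H^{2p-4}\le C\beta^4\varepsilon^{-(4-2p)}.$$

### C.3 Lower bound

We first work under $\Pi_0$. Let $h$ be the largest integer with $e_h\ge\varepsilon$, and put $n=2^h=e_h^{-2}$. Consider the cells $Q_i=[i/n,(i+1)/n]$ with $n/4\le i<3n/4$. Let $\Gamma_i$ be the event that
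$$\psi\big(f(y)-f(\tfrac in)\big)\le e_h\ \text{ for all }y\le\tfrac in,\qquad\psi\big(f(y)-f(\tfrac{i+1}n)\big)\le e_h\ \text{ for all }y\ge\tfrac{i+1}n.$$
Then $\Pi_0(\Gamma_i)=q(i)\,q(n-i-1)\asymp n^{-p}$.

**Second moment.** Let $i<j$. Keep the constraints of $\Gamma_i$ to the left of $Q_i$ and on the first half of the gap between the two cells. Keep those of $\Gamma_j$ on the second half of the gap and to the right of $Q_j$. These constraints involve increments on four non-overlapping intervals, so
$$\Pi_0(\Gamma_i\cap\Gamma_j)\le q(i)\,q\Big(\frac{j-i-1}2\Big)^2q(n-j-1)\le Cn^{-p}(j-i)^{-p}.$$
As $p<1$, the count $Z=\sum_i\mathbf 1_{\Gamma_i}$ satisfies $\mathbb EZ^2\le Cn^{2-2p}$.

**The perturbations.** Let $E_i=\Gamma_i\cap\{\operatorname{osc}_{Q_i}f\le e_h\}$. The second event has constant positive probability and is independent of $\Gamma_i$. Hence $\Pi_0(E_i)\ge cn^{-p}$.

On $E_i$ we have $\Delta_f(i/n)\le2e_h$. Apply Proposition 3 with $s=2e_h$, taking $g^\pm$ to be the tent functions of height one on the two halves of $Q_i$. The shifts $\phi^\pm=4s\,g^\pm u$ vanish outside the interior of $Q_i$, so they preserve $\Gamma_i$.

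For the Brownian prior, the quantities in F2 are
$$\|\phi^\pm\|^2=\frac\ell2\int|(\phi^\pm)'|^2\le C,\qquad I_{\phi^\pm}(f)=\frac\ell2\int\langle(\phi^\pm)',df\rangle.$$
The derivative $(\phi^\pm)'$ is constant, of size $O(ne_h)$, on each of two subintervals of $Q_i$, and it vanishes elsewhere. Thus $|I_{\phi^\pm}|\le Cne_h^2=C$ on $E_i$, and the exponential factor in F2 is at least a constant $\kappa>0$ there.

**The bound.** Define $\mu_i$ from $E_i$, $\phi^\pm$ and $\kappa$ as in B.2. Proposition 4 applies with $M\ge cn^{1-p}$ and $\varsigma=8|u|e_h$. It gives $\delta_1\ge c$ and
$$n_1\ge cn^{2-p}\ge c\,\varepsilon^{-(4-2p)}.$$
By (ii), every algorithm with at most $n_1$ queries also fails under $\Pi$ with probability at least a positive constant, which we call $2\delta_0$. Remark 2 gives $n^*(\varepsilon,\delta)\ge\delta_0n_1$ for all $\delta\le\delta_0$.

Finally, comparing these bounds with Theorem 1 at $\delta=\varepsilon$ shows that $D=2-2p$. ∎

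## References

- R. Adler and J. Taylor (2007). *Random Fields and Geometry*. Springer.
- Ç. Ararat and C. Tekin (2023). Vector optimization with stochastic bandit feedback. *AISTATS*.
- P. Auer, C.-K. Chiang, R. Ortner and M. Drugan (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- R. Bañuelos and R. Smits (1997). Brownian motion in cones. *Probab. Theory Related Fields* 108.
- V. Bogachev (1998). *Gaussian Measures*. AMS.
- E. Crépon, A. Garivier and W. Koolen (2024). Sequential learning of the Pareto front for multi-objective bandits. *AISTATS*; arXiv:2501.17513.
- R. D. DeBlassie (1987). Exit times from cones in $\mathbb R^n$ of Brownian motion. *Probab. Theory Related Fields* 74.
- S. Evans (1985). On the Hausdorff dimension of Brownian cone points. *Math. Proc. Cambridge Philos. Soc.* 98.
- J.-B. Grill, M. Valko and R. Munos (2018). Optimistic optimization of a Brownian. *NeurIPS*; arXiv:1901.04884.
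- J. Hammersley (1962). Generalization of the fundamental theorem on subadditive functions. *Proc. Cambridge Philos. Soc.* 58.
- İ. O. Korkmaz, Y. C. Yıldırım, Ç. Ararat and C. Tekin (2024). Vector optimization with Gaussian process bandits. arXiv:2412.02484.
- G. Molchan (1999). Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.* 205.
- A. Nika, S. Elahi, Ç. Ararat and C. Tekin (2020). Beyond grids: multi-objective Bayesian optimization with adaptive discretization. arXiv:2006.14061.
- S. Shekhar and T. Javidi (2018). Gaussian process bandits with adaptive discretization. *Electron. J. Stat.* 12; arXiv:1712.01447.
- F. Spitzer (1958). Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* 87.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Z. Wang, V. Tan and J. Scarlett (2022). Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Trans. Signal Process.* 70; arXiv:2001.09327.
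- M. Zuluaga, A. Krause and M. Püschel (2016). $\varepsilon$-PAL: an active learning approach to the multi-objective optimization problem. *JMLR* 17.
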